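# Statistical and Computational Limits of Sparse and Low-Rank Gene–Gene Interaction Regression with Rare Variants

Claude

*Autonomous unpublished manuscript*

**Summary.** Sparse and low-rank regression rests on the hope that a low-rank interaction matrix can be estimated from fewer subjects than Lasso needs. We show that the saving depends on allele frequency. We assume $p$ independent genes with known variant frequencies of a common order $q$, errors independent of genotype, $k$ causal genes, and interaction rank $r$. No heredity, incoherence, or eigenvalue condition is imposed. Up to logarithmic factors, $rk+k/q+q^{-2}$ subjects are sufficient and, for $r\ge2$, necessary in the worst case. For $q\le1/6$, a multistage procedure with running time linear in $p$ needs only $k^2q$ more. With bounded rank and $q\asymp k^{-1/2}$, it therefore uses the optimal $k^{3/2}$ subjects, although there may be $k^2/4$ interacting pairs. Beyond this sample size, the squared error $\sigma^2\{rk/n+\min(k\sqrt{q/n},\,k^2/n)\}$ is attained in polynomial time, again up to logarithms. For $p\ge k^2$ and $r\ge2$, we match the second term by lower bounds for low-degree and statistical query tests. These last bounds concern restricted classes of algorithms.

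**Key words:** Gene–gene interactions; Low-rank approximation; Minimax rate; Rare variants; Statistical–computational gap; Variance heterogeneity.

## 1. Introduction

A group of $k$ genes can generate of order $k^2$ gene–gene interactions (G×G), so a modest pathway may have more interaction coefficients than a study has subjects. Hung et al. (2016) proposed to treat the coefficients as a matrix $\eta$ that is both sparse and of low rank. Rank $r$ leaves only about $rk$ free parameters. Their sparse and low-rank (SLR) screening fits a low-rank model and then applies Lasso, and it improved on Lasso in simulations. Their theory is an asymptotic normality result in fixed dimension. It leaves open how many subjects a computationally feasible method can save by using both structures.

Results for Gaussian covariates are discouraging. Combining convex penalties for the two structures is no better in order than using the better one alone (Oymak et al., 2015). Even for rank one, where the problem is sparse phase retrieval, the standard efficient methods use about $k^2\log p$ observations (Li and Voroninski, 2013; Cai, Li, and Ma, 2016). Fan et al. (2018) showed that statistical query algorithms cannot avoid the factor $k^2$. About $rk\log p$ observations suffice for specially factorized measurements (Bahmani and Romberg, 2016; Foucart et al., 2020), but an investigator cannot design genotypes. Without sparsity, guarantees of order $rp$ are available for sub-Gaussian covariates (Lin et al., 2019) and for heavy-tailed ones (Huang and Li, 2026), with constants that deteriorate as the tails become heavier.

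A standardized variant of frequency $q$ has fourth moment of order $1/q$. We show that this has two opposing effects. Carriers are scarce, which costs information. On the other hand, carrying one interacting variant noticeably raises the variance of the trait, which makes the causal genes easier to locate. The balance is described by

$$
N_0=rk+\frac kq+\frac1{q^2},\qquad N_1=N_0+k^2q. \tag{1}
$$

Under the conditions of Section 2, and up to logarithmic factors, $N_0$ is the sample size needed with unlimited computation, and $N_1$ suffices in polynomial time. When $p\ge k^2$, low-degree and statistical query tests cannot avoid the term $k^2q$. For bounded $r\ge2$, the orders are as follows.

| Frequency | $N_0$ | $N_1$ |
|---|---|---|
| $q\asymp1$ | $k$ | $k^2$ |
| $k^{-1/2}\le q\ll1$ | $k/q$ | $k^2q$ |
| $k^{-1}\le q\le k^{-1/2}$ | $k/q$ | $k/q$ |
| $q\le k^{-1}$ | $q^{-2}$ | $q^{-2}$ |

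Thus low rank gives a computable saving over $k^2$ throughout $1/k\ll q\ll1$. For $q\le k^{-1/2}$, efficient computation does not raise the order of the required sample size.

Several ingredients come from earlier work. Variance heterogeneity was used to prioritize interacting loci by Paré et al. (2010), and squared responses underlie the screening method of Fan et al. (2016). Our moment inequality is a bilinear, degree-two version of the global hypercontractivity of Keevash et al. (2024). We use the matrix mean estimator of Minsker (2018). The low-degree and statistical query frameworks are those of Kunisky, Wein, and Bandeira (2019), Brennan et al. (2021), and Feldman et al. (2017). To our knowledge, the thresholds (1), the procedure attaining them, and the frequency-dependent lower bounds are new.

We write $|\cdot|$ for the Euclidean or Frobenius norm and for cardinality, and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c,C,C_0,C_1,C_2$ are positive and depend only on the constant $K$ in (C1). The values of $c$ and $C$ may change between occurrences.

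Section 2 gives the model and its information limit. Section 3 presents the screening procedure, and Section 4 extends it. Computational limits are treated in Section 5, followed by a discussion in Section 6. Proofs are in the Appendices.

## 2. The Low-Rank Model and Its Information Limit

### 2.1. *Model Specification*

Let $x_j\in\mathbb R^d$ be the standardized coding of gene $j$. We observe $n$ independent copies of $(Y,x)$, where

$$
Y=f_\theta(x)+\varepsilon,\qquad f_\theta(x)=\gamma+\sum_{j=1}^p\xi_j^Tx_j+\sum_{j<l}x_j^T\eta_{jl}x_l. \tag{2}
$$

Index the coefficients by sets of at most two genes, so that $\theta_\emptyset=\gamma$, $\theta_j=\xi_j$, and $\theta_{jl}=\eta_{jl}=\eta_{lj}^T$. Define

$$
\|\theta\|^2=\sum_A|\theta_A|^2,\qquad \|\eta\|^2=\sum_{j<l}|\eta_{jl}|^2,\qquad I_G(\theta)=\sum_{A\supseteq G}|\theta_A|^2.
$$

Let $0<q\le1/2$, $0<\sigma\le1$, $1\le r\le k$, and $2\le k\le p$. We assume the following.

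**(C1)** The vectors $x_1,\ldots,x_p$ are independent, with $d\le K$, $Ex_j=0$, identity covariance, and $|x_j|^2\le K/q$. Each gene has a known reference value $x_j^0$ and a known carrier probability $\pi_j=P(x_j\ne x_j^0)\le2q$.

**(C2)** The error is independent of $x$, with $E\varepsilon=0$ and $E\varepsilon^4\le3\sigma^4$.

**(C3)** We have $\|\theta\|\le1$, and the nonconstant terms of (2) involve a set $S$ of at most $k$ genes. The symmetric block matrix $\eta$ has rank at most $r$ for some choice of its diagonal blocks.

Under (C1), $Ef_\theta^2=\|\theta\|^2$, and $I_j(\theta)$ is the variance contributed by the terms containing gene $j$. Let $S_2\subseteq S$ be the set of genes that take part in an interaction.

REMARK 1. *For independent SNPs $g_j\sim{\rm Binomial}(2,q_j)$, put $x_j=(g_j-2q_j)/\{2q_j(1-q_j)\}^{1/2}$. Then (C1) holds if $2q/K\le q_j\le q$. Standardization preserves the set of causal genes and the rank, so (2) includes the rank-$r$ model of Hung et al. (2016). We call the case $q_j\equiv q$ the* equal-frequency design. *With $d>1$, (C1) permits linkage disequilibrium within genes.*

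### 2.2. *Minimax Lower Bound*

The first result applies to every estimator. Its proof is in Appendix A.

THEOREM 1. *Consider the equal-frequency design with $N(0,\sigma^2)$ errors and $r\ge2$. For every estimator $\widehat\eta$, the supremum of $E\|\widehat\eta-\eta\|^2$ over (C3) is at least $c\min(1,\sigma^2rk/n)$. If $n\le N_0/36$, it is at least $1/18$, however small $\sigma$ is.*

The three terms of $N_0$ come from a general rank-$r$ block, a single hub gene, and a single pair.

## 3. Residual-Variance SLR Screening

The procedure alternates between locating genes and fitting their interactions. At each stage, a gene is retained if its noncarriers have a smaller mean squared residual than the population. The fitted interactions are then removed, which exposes weaker ones.

Three devices are needed.

First, ${\rm mom}(Z)$ denotes the coordinatewise median-of-means estimate of $EZ$.

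Second, ${\rm clip}(a;z)$ is the point nearest to $a$ in the ball of radius $\lambda$ about $z$. It is a Lasso soft-thresholding step centered at $a$.

Third, we need a low-rank approximation that ignores the unobserved diagonal. Given a gene set $T$, label its members by distinct vectors in $\{0,1\}^b$, where $2^b<2|T|$. Each $w\in\{0,1\}^b$ cuts $T$ in two, according to the parity of its inner product with the labels. Every pair of genes is separated by exactly half of the cuts. For a symmetric block matrix $M$, take the best rank-$r$ approximation to the block joining the two sides of each cut. Define $\mathcal L_r(M)_{jl}$ as the average of the resulting $(j,l)$ blocks over the cuts that separate $j$ and $l$. This adapts the usual decoupling argument for quadratic forms (Vershynin, 2018, Section 6.1).

Fix $0<\delta<1$, and set

$$
J=1+\lceil2\log_2\{1/(q\sigma)\}\rceil,\qquad m=\lfloor n/(3J)\rfloor,\qquad L=\log(pJ/\delta),\qquad \tau=\sqrt{qL/m}.
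$$

Start from $\widehat\theta=0$. Stage $t=1,\ldots,J$ uses three fresh batches of $m$ subjects, with

$$
W=W_t=\max(2^{2-t}q^{-2},\,2\sigma^2),\qquad \lambda=C_1\sqrt{WL/m}.
$$

Median-of-means estimates use $\lceil CL\rceil$ blocks. Write $R=Y-f_{\widehat\theta}(x)$.

---

**Residual-Variance SLR (RV-SLR) Screening: One Stage**

**(R1) Main effects.** On batch 1, replace $\widehat\gamma$ by ${\rm clip}\{0;\widehat\gamma+{\rm mom}(R)\}$ and each $\widehat\xi_j$ by ${\rm clip}\{0;\widehat\xi_j+{\rm mom}(Rx_j)\}$. Then recompute $R$.

**(R2) Variance screening.** Put $\omega_j=1-1(x_j=x_j^0)/(1-\pi_j)$. On batch 2, let $T$ consist of the genes with ${\rm mom}(R^2\omega_j)>C_2\tau W$ and the genes with a nonzero row in $\widehat\eta$. Stop if $|T|>k$.

**(R3) Low-rank fit.** Let $X_T$ have blocks $x_jx_l^T$ for distinct $j,l\in T$, and zero diagonal blocks. On batch 3, compute

$$
M=\widehat\eta_{TT}+\frac1{m\alpha}\sum_{i=1}^m\psi(\alpha R_iX_{T,i}),\qquad \alpha^2=\frac{L}{mW(k+q^{-1/2})}.
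$$

Here $\psi(z)={\rm sign}(z)\log(1+|z|+z^2/2)$ acts on eigenvalues. Set $\widetilde\eta=\mathcal L_r(M)$ on pairs within $T$, and $\widetilde\eta=0$ elsewhere.

**(R4) Sparse correction.** On batch 3, for each pair with at least one gene in $T$, replace $\widehat\eta_{jl}$ by ${\rm clip}\{\widetilde\eta_{jl};\widehat\eta_{jl}+{\rm mom}(Rx_jx_l^T)\}$.

---

The whole procedure takes $O(nkp+nk^3)$ arithmetic operations, counting a spectral decomposition of order $k$ as $O(k^3)$. The following result is proved in Appendices B and C.

THEOREM 2. *Assume (C1)–(C3), $q\le1/6$, and $m\ge C_0LN_1$. For suitable constants, with probability at least $1-\delta$,*

$$
\|\widehat\theta-\theta\|^2\le C\sigma^2\left(\frac{rkL}m+k\sqrt{\frac{qL}m}\right). \tag{3}
$$

*On the same event, the final set $T$ contains only interacting genes, and it contains every gene with $\sum_l|\eta_{jl}|^2>C\sigma^2\sqrt{qL/m}$.*

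The term $k^2q$ has a simple origin. Suppose that each causal gene contributes a fraction $1/k$ of the variance. Its $nq$ carriers then have excess variance of order $1/(kq)$, measured with standard error $(nq)^{-1/2}$. The excess is visible when $n\gg k^2q$.

This calculation requires a residual with bounded kurtosis, which fails when one rare hub or pair has a large effect. Step (R4) removes such concentrations. It is also the reason that no incoherence condition is needed and that the terms $k/q$ and $q^{-2}$ are not multiplied by $r$.

## 4. Extensions of RV-SLR Screening

### 4.1. *Polygenic Interactions*

If no gene or pair dominates, one stage is enough and the terms $k/q+q^{-2}$ disappear.

COROLLARY 1. *Assume (C1)–(C3) and $1/k\le q\le1/6$. Suppose that a known $W$ satisfies*

$$
\sigma^2+\|\theta\|^2\le W,\qquad \max_jI_j(\theta)\le qW,\qquad \max_{j<l}|\eta_{jl}|^2\le q^2W.
$$

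*Run one stage with this $W$ and $J=1$. If $n\ge CLk^2q$, then with probability at least $1-\delta$,*

$$
\|\widehat\theta-\theta\|^2\le CW\left(rkL/n+k\sqrt{qL/n}\right).
$$

For instance, suppose that the main effects are $O(k^{-1/2})$ and the interaction coefficients are $O(1/k)$. Then $W=O(1)$ is admissible. For $1/k\le q\le\min(r/k,1/6)$, any fixed accuracy is reached with $O(rkL)$ subjects, the parameter count times one logarithm.

### 4.2. *Scanning All Pairs*

Two variants omit (R2) and (R3) and apply (R4) to every pair. The first takes $\widetilde\eta=0$ and uses only sparsity. The second finds $\widetilde\eta$ by exhaustive search. Details are in Appendix D.

THEOREM 3. *Assume (C1)–(C3). Each statement below holds with probability at least $1-\delta$.*

*(a) If $m\ge C_0L(N_0+k^2)$, the first variant, which takes $O(np^2)$ operations, satisfies $\|\widehat\theta-\theta\|^2\le C\sigma^2k^2L/m$.*

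*(b) If $m\ge C_0LN_0$, the second variant satisfies $\|\widehat\theta-\theta\|^2\le C\sigma^2rkL/m$.*

Part (b) matches both assertions of Theorem 1 up to logarithmic factors. To pass to expected loss, project onto the unit ball and take $\delta=\sigma^2/n$.

Now let $m\ge CLN_1$. Use part (a) if $q>1/6$ or $k^2L/m\le k\tau$; its sample size condition then holds. Otherwise use Theorem 2. For every $q\le1/2$, this gives in polynomial time the squared error

$$
C\sigma^2\left\{\frac{rkL}m+\min\left(k\sqrt{\frac{qL}m},\ \frac{k^2L}m\right)\right\}. \tag{4}
$$

## 5. Computational Limits

We now examine the second term of (4) in the equal-frequency design. Put $k_0=\lfloor k/4\rfloor$. Form $4k_0$ disjoint bins of $\lfloor p/(4k_0)\rfloor$ loci, and divide the bins into four groups of $k_0$. Draw one locus uniformly from each bin. Call the selection $S$, and its four groups $G_1,\ldots,G_4$. Let $P_S$ be the law of $(Y,x)$ under

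$$
Y=\sigma\rho\,uv+N(0,\sigma^2),\qquad
u=\frac{\sum_{G_1}x_j-\sum_{G_2}x_j}{\sqrt{2k_0}},\qquad
v=\frac{\sum_{G_3}x_j-\sum_{G_4}x_j}{\sqrt{2k_0}}. \tag{5}
$$

This model has rank two, no main effects, and $\|\eta\|^2=\sigma^2\rho^2$.

Its $4k_0^2$ nonzero coefficients have equal magnitude. An estimator with at most $n$ nonzero coefficients therefore has relative squared error at least $1-n/(4k_0^2)$. This applies to the original SLR screening, which retains at most $n$ terms, and to Lasso when its solution is unique. These estimators need order $k^2$ subjects at every frequency.

We consider two much broader classes. A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ subjects. This includes all polynomials of degree $D$ in the data.

A *statistical query test* adaptively submits functions $\varphi(Y,x)\in[0,1]$. For a query with mean $\mu$, it receives an arbitrary answer within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu$.

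THEOREM 4. *Let $k\ge4$, $p\ge k^2$, and $n\ge3$. Assume that $q\ge1/k$ or $n\ge q^{-2}$. For an even $D\ge2$ and a sufficiently small absolute constant $c$, set*

$$
\rho^2=\frac{c}{D^2\log^4n}\min\left(1,\ k\sqrt{\frac qn},\ \frac{k^2}n\right). \tag{6}
$$

*There are laws $\bar P_S$ within total variation $2n^{-3}$ of $P_S$, and a law $P_0$ with the same genotype distribution and $Y$ independent of $x$, such that the following hold.*

*(a) Every statistic $\Phi$ of $n$ subjects with degree at most $D$ satisfies*

$$
\big|E_SE_{\bar P_S}\Phi-E_{P_0}\Phi\big|^2\le{\rm var}_{P_0}(\Phi)/\log n.
$$

*(b) For any test making at most $2^D$ statistical queries, with probability at least $1-2^{-D}$ over $S$, the exact $P_0$-means are valid answers under $P_S$ to all its queries.*

The proof is in Appendix E. We also show there that an estimator with $\|\widehat\eta-\eta\|^2\le\sigma^2\rho^2/4$ distinguishes $P_S$ from $P_0$ by sample splitting, provided that $n\rho^2\to\infty$.

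Take $D\asymp\log^2p$. If efficient tests for this problem can do no better than the two classes above, then Theorems 1 and 4 make (4) the best polynomial-time rate, up to logarithms, for $p\ge k^2$ and $r\ge2$. That premise is unproved; Theorem 4 itself is unconditional.

For $n\le k^2q$, the minimum in (6) equals one. A signal-to-noise ratio that is only logarithmically small then goes undetected, which accounts for the last term of $N_1$. For $q\le k^{-1/2}$ we have $N_0\asymp N_1$, although the rates in (4) and Theorem 3(b) can still differ.

REMARK 2. *Some control of the error variance is essential. Appendix E gives a binary trait whose conditional mean is $\rho uv$, except with probability $2n^{-3}$, and for which both lower bounds hold with $k\sqrt{q/n}$ deleted from (6). The $k^2$ barrier then returns.*

## 6. Discussion

For independent genes and errors independent of genotype, the results quantify the benefit of adding low rank to sparsity. For common variants and $p\ge k^2$, the benefit exists statistically, but low-degree and statistical query tests cannot realize it in the worst case. For rarer variants, a procedure linear in $p$ realizes it without any heredity assumption.

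Several restrictions remain. Linkage disequilibrium between genes is excluded, and the frequencies must be known and of a common order. The tuning uses bounds on $k$, $r$, $\sigma$, and $\|\theta\|$. The constants have not been optimized, and no numerical performance is claimed. The upper bounds hold for all $p\ge k$, but we have not determined the computational limit for $p<k^2$. In that range, a low-rank fit to all genes may give a further improvement.

## Appendix A. Proof of Theorem 1

Put $z_j=g_j/\{2q(1-q)\}^{1/2}$, so that $Ez_j^2\le3$. Consider the three feature vectors

$$
(x_jx_l:\ j\le\lfloor r/2\rfloor<l\le k),\qquad (z_1x_l:\ 2\le l\le k),\qquad (z_1z_2).
$$

Their dimensions $h$ are at least $rk/6$, $k/2$, and $1$. They are nonzero with probabilities at most $\pi=1$, $2q$, and $4q^2$, respectively. Within each vector the features are orthogonal, with second moments at most 9. A linear combination with coefficient vector $\beta$, $|\beta|=1/3$, therefore satisfies (C3), and $\beta$ lists its interaction coefficients.

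Draw $\beta$ uniformly from this sphere. Given the genotypes, let $\Pi$ project onto the kernel of the design matrix. Changing the sign of $\Pi\beta$ preserves both the prior and the likelihood. The Bayes risk is thus at least

$$
E|\Pi\beta|^2\ge(1-n\pi/h)/9.
$$

One of the three vectors has $h/\pi\ge N_0/18$. This proves the second assertion.

For the first assertion, use the first feature vector with $\beta\in\{-a,a\}^h$, where $a^2=\min\{1/h,\sigma^2/(4n)\}$. Its features are orthonormal, so (C3) holds. Changing one sign gives Kullback–Leibler divergence $2na^2/\sigma^2\le1/2$, and hence total variation at most $1/2$. Under the uniform prior, each sign is therefore misclassified with probability at least $1/4$. The risk is at least $ha^2/4$. ∎

## Appendix B. Moment Bounds

LEMMA 1. *Under (C1), any two coefficient arrays $\Delta,\beta$ satisfy*

$$
E(f_\Delta^2f_\beta^2)\le C\sum_{|G|\le2}q^{-|G|}I_G(\Delta)I_G(\beta).
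$$

*Proof.* Let $P_A$ and $Q_A$ be the terms of $f_\Delta$ and $f_\beta$ indexed by $A$. Let $E_F$ integrate out the genes in $F$, and put $\Pi_G=\prod_{j\in G}(1-E_j)$. In each product $P_AQ_{A'}$, insert $1=(1-E_j)+E_j$ for every $j\in A\cap A'$. This gives

$$
f_\Delta f_\beta=\sum_{U,V,G}\Pi_GZ_{UVG},\qquad
Z_{UVG}=\sum_FE_F(P_{U\cup G\cup F}\,Q_{V\cup G\cup F}),
$$

where $U,V,G,F$ are disjoint.

The term $\Pi_GZ_{UVG}$ depends only on the genes in $U\cup V\cup G$ and is centered in each of them. Terms with different unions are therefore orthogonal. A union has at most four elements, and so arises from at most 81 triples. Hence $E(f_\Delta^2f_\beta^2)\le81\sum EZ_{UVG}^2$.

By Cauchy–Schwarz,

$$
Z_{UVG}^2\le\Big(\sum_FE_FP_{U\cup G\cup F}^2\Big)\Big(\sum_FE_FQ_{V\cup G\cup F}^2\Big).
$$

Only the first factor depends on the genes in $U$. After they are integrated out, it is bounded pointwise by $(K/q)^{|G|}\sum_F|\Delta_{U\cup G\cup F}|^2$. The second factor has expectation $\sum_F|\beta_{V\cup G\cup F}|^2$. Now sum over $U$ and $V$. Each $A\supseteq G$ arises from at most four pairs $(U,F)$, and likewise for $(V,F)$. ∎

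Put $s=q(k+1/q)^{-1/2}$, so that $s^2\le q^3$ and $ks^2\le q^2$. Given $\Delta$ and $W$, let $B_{jl}=(|\Delta_{jl}|^2-q^2W)_+$. Call $\Delta$ *$W$-flat* if

$$
\sigma^2+\|\Delta\|^2\le W,\qquad \max_jI_j(\Delta)\le qW,\qquad \max_j\sum_lB_{jl}\le sW. \tag{7}
$$

This property is preserved when $W$ increases.

LEMMA 2. *Assume (C1)–(C2), let $\Delta$ be $W$-flat, and put $R=f_\Delta+\varepsilon$.*

*(a) For every $\beta$, $E(R^2f_\beta^2)\le CW\|\beta\|^2+Cq^{-2}\sum_{j<l}B_{jl}|\beta_{jl}|^2$.*

*(b) If $\Delta$ involves at most $k$ genes, then $E(R^4\mid x_j)\le CW^2$ for every $j$.*

*Proof.* Part (a) follows from Lemma 1, (C2), and $\sum_GI_G(\beta)\le4\|\beta\|^2$.

For (b), write $I_j=I_j(\Delta)$ and

$$
f_\Delta=x_j^TH_j+F_j,\qquad H_j=\Delta_j+\sum_{l\ne j}\Delta_{jl}x_l, \tag{8}
$$

where $F_j$ collects the terms not containing $j$. We have $|\Delta_{jl}|^4\le2q^2W|\Delta_{jl}|^2+2B_{jl}^2$ and $\sum_lB_{jl}^2\le s^2W^2$. Lemma 1 gives

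$$
EF_j^4\le C\Big(W^2+q^{-1}\sum_lI_l^2+q^{-2}\sum_{l<l'}|\Delta_{ll'}|^4\Big)\le CW^2(1+q^{-2}ks^2)\le CW^2,
$$

where we used $\sum_lI_l\le2W$. For fixed $x_j$, apply Lemma 1 to the affine function $x_j^TH_j$ of the other genes:

$$
E\{(x_j^TH_j)^4\mid x_j\}\le Cq^{-2}\Big(I_j^2+q^{-1}\sum_l|\Delta_{jl}|^4\Big)\le CW^2(1+q^{-3}s^2)\le CW^2.
$$

Together with (C2), these bounds prove (b). ∎

We use two concentration results.

* The median of $b\le m$ block means, from $m$ observations with second moment at most $V$, has error at most $C\sqrt{Vb/m}$ with probability at least $1-e^{-b/8}$. This follows from Chebyshev's and Hoeffding's inequalities.
* Let $Z_i$ be independent copies of a symmetric $h\times h$ matrix $Z$ with $\|EZ^2\|_{\rm op}\le V$. Theorem 3.1 of Minsker (2018) states that, for $\alpha,t>0$,

$$
P\Big\{\Big\|\frac1{m\alpha}\sum_{i=1}^m\psi(\alpha Z_i)-EZ\Big\|_{\rm op}\ge t\Big\}\le2h\exp(-m\alpha t+m\alpha^2V/2). \tag{9}
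$$

## Appendix C. Proofs of Theorem 2 and Corollary 1

Projection onto a ball is nonexpansive. Thus, for $e\ge0$,

$$
|z-a_0|\le\lambda+e\quad\Longrightarrow\quad|{\rm clip}(a;z)-a_0|\le\min(2\lambda,|a-a_0|)+e. \tag{10}
$$

Call $\widehat\theta$ *properly supported* if its main effects lie in $S$ and its interactions lie in $S_2\times S_2$.

LEMMA 3. *Assume (C1)–(C3) and $q\le1/6$. Suppose that a stage starts from a properly supported fit with $W$-flat error $\Delta=\theta-\widehat\theta$. Let $m\ge C_0L(1/q+k^2q)$, and assume either*

*(i) $m\ge L/q^2$, or*

*(ii) $B\equiv0$ and $q\ge1/k$.*

*With probability at least $1-\delta/J$, the new fit is properly supported, and its error $\Delta'$ satisfies*

$$
\Big\{j:\sum_l|\eta_{jl}|^2>C\tau W\Big\}\subseteq T\subseteq S_2, \tag{11}
$$

$$
\|\Delta'\|^2\le CW(rkL/m+k\tau), \tag{12}
$$

$$
|\Delta'_j|\le2\lambda,\qquad |\Delta'_{jl}|^2\le8\lambda^2+B'_{jl},\qquad \max_j\sum_lB'_{jl}\le C\tau W \tag{13}
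$$

*for some $B'_{jl}\ge0$. The constants $C,C_1,C_2$ do not change when $C_0$ is increased.*

*Proof.* In each step we condition on the earlier batches. There are $O(p^2)$ scalar estimates and one matrix estimate. The constants can be chosen so that their failure probabilities sum to at most $\delta/J$. The sample size condition gives $k\tau\le1$, $\tau\le q$, and $m\ge C_0Lk$.

*Step (R1).* Orthogonality gives $ER=\Delta_\emptyset$ and $E(Rx_j)=\Delta_j$. By Lemma 2(a), all these quantities are estimated within $\lambda$ when $C_1$ is large. By (10), the updated intercept and main effects have errors at most $2\lambda$, and no main effect outside $S$ is introduced. Their total squared error is therefore

$$
a^2\le4(k+1)\lambda^2.
$$

For large $C_0$, the updated error is $2W$-flat. We continue to call it $\Delta$, and we keep the original $B_{jl}$, which dominate those at level $2W$.

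*Step (R2).* For every unit vector $w$,

$$
(1-\pi_j)w^Tx_j^0={\rm cov}\{w^Tx_j,1(x_j=x_j^0)\}\le\{\pi_j(1-\pi_j)\}^{1/2}.
$$

Hence $|x_j^0|^2\le\pi_j/(1-\pi_j)\le3q\le1/2$. Using (8),

$$
\mu_j:=E(R^2\omega_j)=ER^2-E(R^2\mid x_j=x_j^0)
=I_j-E(H_j^Tx_j^0)^2-2E(F_jH_j^Tx_j^0).
$$

Here $E(H_j^Tx_j^0)^2\le3qI_j\le I_j/2$. Since $H_j^Tx_j^0$ is affine, it is orthogonal to the interaction part of $F_j$. The last term thus has magnitude at most $2a\sqrt{3qI_j}\le I_j/4+12qa^2$. Also $qa^2\le Ck\tau^2W\le C\tau W$. Therefore

$$
I_j/4-C\tau W\le\mu_j\le5I_j/4+C\tau W.
$$

By Lemma 2(b), $E(R^4\omega_j^2)\le CW^2E\omega_j^2\le CqW^2$. Every $\mu_j$ is consequently estimated within $C\tau W$.

If $j\notin S_2$, then $I_j\le4\lambda^2\le C\tau W$, so $j\notin T$ when $C_2$ is large. If $j\notin T$, then $I_j\le C\tau W$ and row $j$ of $\widehat\eta$ is zero. Thus $\sum_l|\eta_{jl}|^2\le I_j\le C\tau W$. This proves (11).

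*Step (R3).* The matrix $RX_T$ has mean $\Delta_{TT}$, with diagonal blocks taken as zero. For a unit vector $w=(w_l)_{l\in T}$,

$$
|X_Tw|^2=\sum_{j\in T}\sum_{i=1}^d\Big(x_{ji}\sum_{l\in T\setminus\{j\}}w_l^Tx_l\Big)^2.
$$

Apply Lemma 2(a) to each summand to obtain

$$
w^TE(R^2X_T^2)w\le CkW+Cq^{-2}\sum_l|w_l|^2\sum_jB_{jl}\le CW(k+q^{-1/2}).
$$

By (9), $\|M-\eta_{TT}\|_{\rm op}\le\epsilon$, where $\epsilon^2=CW(k+q^{-1/2})L/m$.

The block of $\eta$ across any cut has rank at most $r$. Its fitted counterpart differs from it by a matrix of rank at most $2r$ and operator norm at most $2\epsilon$. The squared Frobenius error is thus at most $8r\epsilon^2$. Since half of the cuts separate each pair, Jensen's inequality bounds the total squared error on pairs within $T$ by $16r\epsilon^2$. By (11), the remaining pairs contribute at most $Ck\tau W$.

In case (i), $q^{-1/2}L/m\le\tau$. In case (ii), $q^{-1/2}\le k$. In both cases,

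$$
\|\widetilde\eta-\eta\|^2\le CW(rkL/m+k\tau). \tag{14}
$$

*Step (R4).* By Lemma 2(a), the center of the ball for a scanned pair is within $\lambda+e_{jl}$ of $\eta_{jl}$, where

$$
e_{jl}^2=CLB_{jl}/(mq^2).
$$

In case (i), the row sums of $e_{jl}^2$ are at most $CWq^{-1/2}L/m\le C\tau W$. In case (ii), they vanish. By (10),

$$
|\Delta'_{jl}|\le\min(2\lambda,|\widetilde\eta_{jl}-\eta_{jl}|)+e_{jl}.
$$

The right side is zero outside $S_2\times S_2$, so proper support is preserved. For an unscanned pair, both genes lie outside $T$, and $\Delta'_{jl}=\eta_{jl}=\eta_{jl}-\widetilde\eta_{jl}$.

Take $B'_{jl}=2e_{jl}^2$ for scanned pairs and $B'_{jl}=|\eta_{jl}|^2$ otherwise. Then (11) gives (13). Finally,

$$
\|\Delta'\|^2\le a^2+2\|\widetilde\eta-\eta\|^2+2\sum_{j<l}e_{jl}^2,
$$

and (14) gives (12). ∎

*Proof of Theorem 2.* The initial error $\theta$ is $W_1$-flat, because $W_1=2/q^2$. Suppose that the fit is properly supported and its error is $W$-flat, with $W=W_t$. Lemma 3(i) applies.

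For large $C_0$, (12) gives $\|\Delta'\|^2\le W/4$. Hence

$$
\sigma^2+\|\Delta'\|^2\le\max(W/2,2\sigma^2)=W_{t+1}.
$$

The bound $m\ge C_0L(k/q+q^{-2})$ gives

$$
k\lambda^2\le CqW/C_0,\qquad \lambda^2\le Cq^2W/C_0,\qquad \tau\le s/\sqrt{C_0}\le q/\sqrt{C_0}.
$$

By (13), $I_j(\Delta')\le(8k+4)\lambda^2+C\tau W\le qW/2$. Moreover $8\lambda^2\le q^2W/2$, so

$$
\sum_l(|\Delta'_{jl}|^2-q^2W/2)_+\le C\tau W\le sW/2.
$$

Thus $\Delta'$ is $W_{t+1}$-flat. All $J$ stages succeed with probability at least $1-\delta$. Since $W_J=2\sigma^2$, (11) and (12) at the last stage prove the theorem. ∎

*Proof of Corollary 1.* The initial error is $W$-flat with $B\equiv0$, and $1/q\le k^2q$. Apply Lemma 3(ii). ∎

## Appendix D. Proof of Theorem 3

We maintain $W_t$-flatness with $B\equiv0$, which holds initially. Only Lemma 2(a) is used, so no condition on the support of the current fit is needed. Step (R1) is analyzed as before. In (R4), all $e_{jl}$ vanish, and (10) gives

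$$
|\Delta'_{jl}|\le\min(2\lambda,|\widetilde\eta_{jl}-\eta_{jl}|).
$$

If $\widetilde\eta$ involves at most $k$ genes, each row of $\Delta'$ has at most $2k$ nonzero blocks. For $m\ge C_0LN_0$, it follows that $I_j(\Delta')\le qW/2$ and $|\Delta'_{jl}|^2\le q^2W/2$. It remains to bound $\|\Delta'\|^2$.

(a) With $\widetilde\eta=0$, we have $\|\Delta'\|^2\le Ck^2\lambda^2\le CWk^2L/m$.

(b) For each pair of disjoint gene sets of total size at most $2k$, take $1/4$-nets of the unit spheres on their coordinates. This gives at most $e^{CkL}$ pairs of vectors $(w,w')$. On batch 2, estimate

$$
E\{R(w^Tx)(w'^Tx)\}=w^T(\eta-\widehat\eta)w'
$$

by median-of-means with $\lceil CkL\rceil$ blocks. By Lemma 2(a) and a union bound, all errors are at most $\epsilon=C\sqrt{WkL/m}$ with probability at least $1-\delta/(2J)$.

Choose $\widetilde\eta$ to satisfy the sparsity and rank constraints in (C3), with every $w^T(\widetilde\eta-\widehat\eta)w'$ within $\epsilon$ of its estimate. Take $\widetilde\eta=0$ if there is no such matrix. On the event above, $\eta$ itself is feasible.

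The difference $\widetilde\eta-\eta$ involves at most $2k$ genes. Across any cut of these genes, its block has rank at most $2r$. By the net property, the block has operator norm at most $4\epsilon$. Averaging over all cuts gives $\|\widetilde\eta-\eta\|^2\le64r\epsilon^2$. Hence $\|\Delta'\|^2\le CWrkL/m$.

In each case the sample size condition makes $\|\Delta'\|^2\le W/4$. The induction closes as in Appendix C, and the last stage gives the stated bound. ∎

## Appendix E. Proof of Theorem 4

Rescale so that $\sigma=1$.

*Step 1: truncation.* The variables $u,v$ are independent and symmetric, with variance one. Their summands are bounded by $C(kq)^{-1/2}$. Put

$$
\Lambda=C\log n\,\max\{1,(kq)^{-1/2}\}.
$$

Bernstein's inequality gives $P(|u|>\Lambda)\le n^{-3}$. By (6) and the assumption on $(n,q)$,

$$
\rho\le\sqrt c\,\min(1,kq)/\log^2n. \tag{15}
$$

Hence $4\rho\Lambda^2\le1$ for small $c$.

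Choose an odd, twice continuously differentiable $\zeta$ that is the identity on $[-\Lambda,\Lambda]$, with $|\zeta|\le2\Lambda$, $|\zeta'|\le1$, and $|\zeta''|\le2/\Lambda$. Define $\bar P_S$ by replacing $\rho uv$ with $\bar f=\rho\zeta(u)\zeta(v)$. Its total variation distance from $P_S$ is at most $2n^{-3}$. Also $E\bar f=0$, $E\bar f^2\le\rho^2$, and $|\bar f|\le1$.

Let $\phi$ be the standard normal density, and put $\nu(y)=E\phi(y-\bar f)$. This density does not depend on $S$. Under $P_0$, let $Y$ have density $\nu$ independently of $x$. The likelihood ratio of $\bar P_S$ is $\Psi_S=\phi(y-\bar f)/\nu(y)$. In Steps 2–5, norms and inner products of functions are taken under $P_0$.

*Step 2: single-locus information.* For fixed $y$, the mean of $\Psi_S$ over $x$ is one. Take its Hoeffding decomposition in the selected genotypes,

$$
\Psi_S=1+\sum_{A\ne\emptyset}\Psi_{S,A},
$$

where $A$ ranges over sets of bins. The weights $V_A=\|\Psi_{S,A}\|^2$ do not depend on $S$.

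Jensen's inequality gives $\nu(y)\ge e^{-1/2}\phi(y)$. Expand $\phi(y-\bar f)/\phi(y)=\sum_t\bar f^{\,t}{\rm He}_t(y)/t!$ in Hermite polynomials. If $\Pi$ projects onto any collection of nonconstant Hoeffding components, orthogonality gives

$$
\|\Pi\Psi_S\|^2\le e^{1/2}\sum_{t\ge1}\|\Pi\bar f^{\,t}\|^2/t!. \tag{16}
$$

In particular, $\sum_{A\neq\emptyset}V_A\le C\rho^2$.

Consider a locus $j$ appearing in $u$; the case of $v$ is identical. We have

$$
E(\bar f^{\,t}\mid x_j)=\rho^t\,E\{\zeta(v)^t\}\,E\{\zeta(u)^t\mid x_j\}.
$$

This vanishes for odd $t$. For even $t\ge2$,

$$
E\zeta(v)^t\le(2\Lambda)^{t-2},\qquad |(\zeta^t)''|\le3t^2(2\Lambda)^{t-2}.
$$

Pair $j$ with a locus $j'$ of the opposite sign in $u$. Write $u=u'+z$, where $z=\pm(x_j-x_{j'})/\sqrt{2k_0}$. Then $u'$ is symmetric and independent of $(x_j,x_{j'})$, and $Ez^4\le C/(k^2q)$.

The function $F(z)=E_{u'}\zeta(u'+z)^t$ is even, so $|F(z)-F(0)|\le Ct^2(2\Lambda)^{t-2}z^2$. It follows that

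$$
{\rm var}\{E(\bar f^{\,t}\mid x_j)\}\le\frac{C\rho^4t^4(4\rho\Lambda^2)^{2t-4}}{k^2q}\le\frac{C\rho^4t^4}{k^2q}.
$$

By (16), $V_A\le C\rho^4/(k^2q)$ whenever $|A|=1$.

*Step 3: overlaps.* Draw $S,S'$ independently. Let $O$ be the set of bins in which they agree, and put $\ell=|O|$. Components on different sets of loci are orthogonal, so

$$
\Gamma:=\langle\Psi_S-1,\Psi_{S'}-1\rangle=\sum_{\emptyset\ne A\subseteq O}V_A\ge0.
$$

We use a symmetry argument like that of Dembo, Kagan, and Shepp (2001). The weights are invariant under permutations of the bins within each group. A uniform permutation of this kind sends a given set with $|A|\ge2$ into $O$ with probability at most $(\ell/k_0)^2$. Averaging over permutations and using Step 2 gives

$$
\Gamma\le C\left(\frac{\rho^4\ell}{k^2q}+\frac{\rho^2\ell^2}{k^2}\right). \tag{17}
$$

By (6), $n\Gamma\le Cc\,\ell^2/(D^2\log^4n)$.

Since $p\ge k^2$, the variable $\ell$ is binomial with mean at most one. Thus $Ee^\ell\le e^{e-1}<6$, and $E\ell^{2t}\le6(2t)!\le6(2D)^{2t}$ for $t\le D$. For small $c$ we obtain

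$$
E(n\Gamma)^t\le(256\log n)^{-t},\qquad 1\le t\le D. \tag{18}
$$

*Step 4: proof of (a).* The likelihood ratio of the mixture is $E_S\prod_{i=1}^n\Psi_S(Y_i,x_i)$. Write each factor as $1+(\Psi_S-1)$. Products over different sets of subjects are orthogonal, and those involving more than $D$ subjects are orthogonal to $\Phi$. Cauchy–Schwarz and (18) give

$$
\big|E_SE_{\bar P_S}\Phi-E_{P_0}\Phi\big|^2\le{\rm var}_{P_0}(\Phi)\sum_{t=1}^D\binom ntE\Gamma^t\le\frac{{\rm var}_{P_0}(\Phi)}{\log n}.
$$

*Step 5: proof of (b).* Fix a nonconstant query $\varphi$, and let $\varphi_0$ be its standardization under $P_0$. Put $Z_S=\langle\Psi_S-1,\varphi_0\rangle$. Then

$$
E_SZ_S^D=\langle E_S(\Psi_S-1)^{\otimes D},\varphi_0^{\otimes D}\rangle\le(E\Gamma^D)^{1/2}.
$$

By (18) and Markov's inequality, $|Z_S|\le1/(4\sqrt n)$ except with probability $4^{-D}$.

On this event, let $\mu,\mu_0$ be the means of $\varphi$ under $P_S,P_0$, and put $e=|\mu-\mu_0|$. Since ${\rm var}_{P_0}(\varphi)\le\mu_0(1-\mu_0)\le\mu(1-\mu)+e$,

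$$
e\le2n^{-3}+\tfrac14\big[\{\mu(1-\mu)+e\}/n\big]^{1/2}.
$$

If $e$ exceeded the query tolerance, the right side would be at most $(2/9+\sqrt2/4)e<e$. Hence $\mu_0$ is a valid answer.

When the test receives $P_0$-means, its sequence of queries does not depend on $S$. A union bound over $2^D$ queries completes the proof. ∎

*From estimation to testing.* Compute $\widehat\eta$ on half of the sample. Let $Q$ be its interaction polynomial divided by $\|\widehat\eta\|$, with $Q=0$ if $\widehat\eta=0$. If $\|\widehat\eta-\eta\|\le\rho/2$, then under $P_S$,

$$
E(YQ)=\langle\eta,\widehat\eta\rangle/\|\widehat\eta\|\ge\rho/2.
$$

Lemma 1 and (15) give $E(Y^2Q^2)\le1+C\rho^2\max\{1,(kq)^{-2}\}\le C$. Under $P_0$, $E(YQ)=0$ and $E(Y^2Q^2)\le2$. Reject $P_0$ when the mean of $YQ$ on the other half exceeds $\rho/4$. By Chebyshev's inequality, each error probability is at most $C/(n\rho^2)$, apart from the failure probability of the estimator.

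*Proof of Remark 2.* Define $\rho$ by (6) without $k\sqrt{q/n}$. Then (15) still holds. Let $Y\in\{-1,1\}$ have conditional mean $\bar f$, and let $Y$ be uniform and independent of $x$ under $P_0$. Now $\Psi_S=1+Y\bar f$ has no single-locus components, and $\|\Psi_S-1\|^2\le\rho^2$. The first term of (17) therefore disappears, and Steps 3–5 apply unchanged. ∎
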